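\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\vol}{vol}
\title{Exact Value and Best Upper Bound of Bayesian Generalization Error in Non-Negative Matrix Factorization of Any Inner Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian generalization error of non-negative matrix factorization (NMF) is governed by a real log canonical threshold $\lambda$. The known upper bounds of $\lambda$ require the inner dimension $H$ of the model to be at least the non-negative rank $H_0$ of the true $M\times N$ matrix. We remove this requirement and determine $\lambda$ for almost every true factorization and every $H$. For $H<H_0$, we also prove that every non-negative true matrix satisfies $2\lambda\le H(M+N-1)+(H-1)(M+N-2)$, and that equality holds on an open set of true factorizations for all $M,N,H,H_0$. In particular, the learning coefficient of NMF can be nearly twice that of a regular model with the same number of parameters.
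\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) \cite{Paatero,Lee,Cemgil} describes documents, images and signals as sums of a few non-negative parts. Different parameters give the same product, so the asymptotic theory of regular models does not apply to it. In singular learning theory \cite{WatanabeBook}, the role of half the parameter dimension is played by the real log canonical threshold (RLCT) $\lambda$.

Suppose that the true $M\times N$ matrix has non-negative rank $H_0$ and a positive factorization of inner dimension $H_0$. For a model of inner dimension $H\ge H_0$, Hayashi and Watanabe \cite{HW} proved
\begin{equation}\label{eq:HW}
2\lambda\le (H-H_0)\min\{M,N\}+H_0(M+N-1).
\end{equation}
This bound was lowered in \cite{HW2} and extended to gamma priors in \cite{HayashiVB}. The strongest bound we know is due to Hayashi, Maeda and Esaki \cite{HME}:
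\begin{equation}\label{eq:HME}
2\lambda\le (H-H_0)\min\{M,N\}+H_0(M+N-H_0),
\end{equation}
with equality if $H$, $H_0$ and the ordinary rank coincide.

All these results assume that the model contains the true matrix. However, NMF is normally used as an approximation, and when $H<\min\{M,N\}$ almost every non-negative matrix has $H_0>H$. In that case the optimal factors are not given in advance. They can lie on the boundary even if the true factors are positive, and the gradient of the loss need not vanish there. Bochkina and Green \cite{BG} analyzed this boundary effect at an isolated, non-degenerate optimum. In NMF the optimum is never isolated, and its non-degeneracy has to be proved.

In this paper, we give an upper bound of $\lambda$ that holds for every true matrix and every $H$, and we prove that it is the exact value for almost every true factorization. We also find the best possible bound in terms of $M,N,H,H_0$. For $H\ge H_0$ these statements improve (\ref{eq:HW}) and (\ref{eq:HME}), but they follow quickly from the theorem of Aoyagi and Watanabe \cite{AW}. Our main contribution is the case $H<H_0$.

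Section 2 states the Main Theorem. Section 3 establishes the lemmas, and Section 4 combines them. Section 5 compares the result with earlier ones and treats other distributions.

\section{Framework and Main Result}

\subsection{Framework of Bayesian Learning}

Let $W_1,\dots,W_n$ be independent observations from a density $q(W)$. Given a model $p(W|\theta)$ and a prior $\varphi$ on $\Theta\subset\R^d$, the predictive density is the posterior mean of $p(W|\theta)$. The generalization error $G$ is the Kullback--Leibler divergence from $q$ to the predictive density.

Let $L(\theta)$ be the divergence from $q$ to $p(\cdot|\theta)$, let $L_0$ be its minimum, and put $K=L-L_0$. The RLCT $\lambda$ is defined by the condition that $-\lambda$ is the largest pole of $\int_\Theta K^z\varphi\,d\theta$. If $\Theta$ is a box, $K$ is analytic and $\varphi$ is smooth and positive, then for some integer $m\ge1$
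\begin{equation}\label{eq:vol}
V(\eps):=\vol\{\theta\in\Theta:K(\theta)\le\eps\}\asymp\eps^\lambda(\log 1/\eps)^{m-1}\qquad(\eps\to0);
\end{equation}
see \cite{WatanabeBook}.

We use the following theorem of Watanabe \cite[Sections 2.3 and 4.3]{WatanabeCV}. Let $\Theta$ be a box, and let $\varphi$ be a non-negative analytic function times a positive smooth one. Suppose that all minimizers of $L$ give the same density $p_0$. Suppose also that $f=\log(p_0/p(\cdot|\theta))$ is an analytic function of $\theta$ with values in $L^8(q)$, and that $\mathbb E_q[f^2]\le cK(\theta)$ for a constant $c$. Then
\begin{equation}\label{eq:G}
\mathbb E[G]=L_0+\lambda/n+o(1/n).
\end{equation}

\subsection{Main Theorem}

Let $C$ be the true $M\times N$ matrix. The parameter is $\theta=(X,Y)\in\R^d$, where $X$ is $M\times H$, $Y$ is $H\times N$ and $d=H(M+N)$. With the Frobenius norm, put
\[
\Phi(\theta)=XY,\quad L(\theta)=\tfrac12\|XY-C\|^2,\quad L_0=\min_{\theta\ge0}L(\theta),\quad K=L-L_0,\quad g=\nabla L.
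\]
We take $\Theta=[0,T]^d$ with any $T$ such that $T^2>\|C\|$. As shown in Section 3, $L_0$ is then attained in $\Theta$.

\begin{defi}[RLCT of NMF]
The RLCT of NMF is the number $\lambda$ for which $-\lambda$ is the largest pole of $\int_\Theta K(\theta)^z d\theta$.
\end{defi}

For $H\ge H_0$ we have $L_0=0$, and this is the definition in \cite{HW}.

We call $\theta\ge0$ \emph{optimal} if $K(\theta)=0$. An optimal point satisfies $g_i\ge0$ and $\theta_ig_i=0$ for all $i$. Its \emph{pattern} is the pair
\[
I(\theta)=\{i:\theta_i=0\},\qquad J(\theta)=\{i:g_i(\theta)=0\}.
\]
Thus $I\cup J=[d]:=\{1,\dots,d\}$, and $z(J):=d-|J|$ counts the positive partial derivatives. Let $S_{I,J}$ be the semialgebraic set of optimal points with pattern $(I,J)$, and define
\[
\Lambda=\frac12\min_{S_{I,J}\neq\emptyset}\bigl[d-\dim S_{I,J}+z(J)\bigr].
\]
For optimal $\theta$, let $\nabla_+^2L(\theta)$ be the Hessian with respect to the non-zero entries of $\theta$, and put
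\[
\kappa(\theta)=\rank\nabla_+^2L(\theta)+|I(\theta)|+z(J(\theta)).
\]
Finally, writing $x_+=\max\{x,0\}$, define $\bar\lambda$ by
\[
2\bar\lambda=
\begin{cases}
H(M+N-1)+(H-1)(M+N-2) & (H<H_0),\\[2pt]
MN-\displaystyle\max_{0\le j\le H-H_0}(M-H_0-j)_+(N-H+j)_+ & (H\ge H_0),
\end{cases}
\]
where $j$ is an integer. A \emph{true factorization} is a pair of entrywise positive matrices $A$ and $B$, of sizes $M\times H_0$ and $H_0\times N$, whose product $C=AB$ has non-negative rank $H_0$. Every positive pair of full rank is one. ``Almost every'' refers to Lebesgue measure.

\begin{thm}[Main Theorem]\label{thm:main}
Let $1\le H_0\le\min\{M,N\}$ and $H\ge1$.
\begin{enumerate}
\item Every non-negative $C$ of non-negative rank $H_0$ satisfies $\lambda\le\Lambda$. Moreover $\Lambda\le\bar\lambda$ if $H<H_0$ or if $C$ has a true factorization.
\item For almost every true factorization, $\lambda=\Lambda$, and if $H<H_0$ then
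\begin{equation}\label{eq:exact}
\lambda=\Lambda=\frac12\min_{\theta\ \mathrm{optimal}}\kappa(\theta).
\end{equation}
\item There is a non-empty open set of true factorizations on which $\lambda=\bar\lambda$.
\end{enumerate}
\end{thm}

Its statistical form is the following.

\begin{thm}\label{thm:bayes}
Let $q(W)\propto\exp(-\frac12\|W-AB\|^2)$ and $p(W|X,Y)\propto\exp(-\frac12\|W-XY\|^2)$ on $\R^{M\times N}$, and let the prior be smooth and positive on $\Theta$. For almost every true factorization $(A,B)$ and every $H\ge1$,
\[
\mathbb E[G]=L_0+\frac{\Lambda}{n}+o\Bigl(\frac1n\Bigr).
\]
The coefficient $\Lambda$ is at most $\bar\lambda$, and equals $\bar\lambda$ on a set of positive measure.
\end{thm}

\section{Preparation}

We prove seven lemmas. The first four lead to the exact value, and in them $C$ may be any real matrix. The last three concern $\bar\lambda$. Positive constants are denoted by $c,c'$ and may change from line to line. We use standard facts on semialgebraic sets \cite{BCR}: they split into finitely many analytic manifolds, they admit semialgebraic selections, and semialgebraic maps are analytic off a set of lower dimension.

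Let $x_k$ be the columns of $X$ and $y_k^T$ the rows of $Y$. A \emph{rescaling} is a map $(x_k,y_k)\mapsto(t_kx_k,y_k/t_k)$ with all $t_k>0$. It preserves $K$ and every $S_{I,J}$. Since $x_{ik}y_{kj}\le(XY)_{ij}$, bounded products have bounded factors after rescaling. Hence the cone $\mathcal P=\{XY:X,Y\ge0\}$ is closed, and $L_0$ is attained. A nearest point $P\in\mathcal P$ to $C$ satisfies $\langle P-C,P\rangle=0$, so $\|P\|\le\|C\|<T^2$. Therefore every optimal point can be rescaled into $[0,T)^d$.

\begin{lem}\label{lem:upper}
For every $C$, we have $\lambda\le\Lambda$.
\end{lem}

\begin{proof}
Let $S_{I,J}$ have dimension $s$, and put $z=z(J)$. After rescaling, $S_{I,J}\cap[0,T)^d$ contains a smooth graph over a closed box in $s$ of the coordinates. None of these coordinates is in $I$, so all are in $J$. To a point $p$ of this graph add a vector $w$ that vanishes in these $s$ coordinates, with $0\le w_i\le\eps$ for $i\notin J$ and $0\le w_i\le\sqrt\eps$ for the remaining $i$. Then
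\[
K(p+w)\le g(p)\cdot w+c|w|^2\le c'\eps.
\]
The points $p+w$ fill a subset of $\Theta$ of volume $c\,\eps^{z+(d-s-z)/2}$. By (\ref{eq:vol}), $2\lambda\le d-s+z$.
\end{proof}

For any $I,J$ with $I\cup J=[d]$, possibly overlapping, put
\[
F_{I,J}(\theta)=(\theta_I,g_J(\theta)),\qquad Z_{I,J}=\{\theta\in\R^d:F_{I,J}(\theta)=0\}.
\]
We call $C$ \emph{clean} if every $Z_{I,J}$ is, near each of its points, a submanifold with tangent space $\ker dF_{I,J}$.

The next proof adapts the classical application of Sard's theorem to distance functions and conormal varieties \cite{Milnor,ED}. The map $\Phi$ is not an immersion, and we use instead the fact that it is quadratic.

\begin{lem}\label{lem:clean}
Almost every $C\in\R^{M\times N}$ is clean.
\end{lem}

\begin{proof}
Fix $I,J$. For $R\in\R^{M\times N}$, define the symmetric matrix $Q_R$ by $\langle R,\Phi(\theta)\rangle=\frac12\theta^TQ_R\theta$. It is linear in $R$, and
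\[
\langle R,d\Phi_\theta w\rangle=w^TQ_R\theta,\qquad g(\theta)=Q_{\Phi(\theta)-C}\,\theta.
\]
Consider the linear space $E_R=\{\theta:\theta_I=0,\ (Q_R\theta)_J=0\}$. Split $\R^{M\times N}$ into finitely many manifolds on which $\dim E_R$ is constant. Over each of them, $\mathcal E=\{(R,\theta):\theta\in E_R\}$ is a vector bundle. By Sard's theorem, almost every $C$ is a regular value of
\[
\pi(R,\theta)=\Phi(\theta)-R
\]
on all these bundles. Fix such a $C$ and a point $\theta\in Z_{I,J}$. With $R=\Phi(\theta)-C$, the pair $(R,\theta)$ lies in one bundle $\mathcal E$ and in $\pi^{-1}(C)$.

The tangent space of $\mathcal E$ at $(R,\theta)$ contains $\{0\}\times E_R$ and is contained in
\[
\mathcal T=\{(R',w):w_I=0,\ (Q_Rw+Q_{R'}\theta)_J=0\}.
\]
Take $(R_1',w_1),(R_2',w_2)\in\mathcal T$. Since $I\cup J=[d]$, the vectors $w_2$ and $Q_Rw_1+Q_{R_1'}\theta$ are orthogonal, and likewise with the indices exchanged. Hence
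\[
\langle R_1',d\Phi\, w_2\rangle=-w_2^TQ_Rw_1=\langle R_2',d\Phi\, w_1\rangle.
\]
Thus $\mathcal L=\{(R',d\Phi\,w):(R',w)\in\mathcal T\}$ is isotropic for the standard symplectic form on $\R^{2MN}$, and $\dim\mathcal L\le MN$. The surjection $d\pi$ factors through the map $(R',P')\mapsto P'-R'$ on $\mathcal L$. This map is therefore injective on $\mathcal L$.

Now let $w\in\ker dF_{I,J}$, which means that $(d\Phi\,w,w)\in\mathcal T$. Injectivity gives $d\Phi\,w=0$. Hence $w\in E_R$, and $(0,w)$ is tangent to the manifold $\pi^{-1}(C)\subset\mathcal E$. This manifold lies in the graph of $\Phi-C$. It thus projects onto a submanifold $Z'\subset Z_{I,J}$ whose tangent space at $\theta$ contains $\ker dF_{I,J}$.

On the other hand, take a maximal set of components of $F_{I,J}$ with independent differentials at $\theta$. Near $\theta$ they define a manifold $Z''\supset Z_{I,J}$ with tangent space $\ker dF_{I,J}$. Comparing dimensions gives $Z'=Z_{I,J}=Z''$ near $\theta$.
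\end{proof}

Cleanness does not say that the optimal set is a manifold, since several $Z_{I,J}$ may meet. We therefore estimate the volume one scale at a time.

\begin{lem}\label{lem:exact}
If $C$ is clean, then $(\ref{eq:exact})$ holds.
\end{lem}

\begin{proof}
A tangent vector $w$ of $Z_{I,J}$ has $w_I=0$, while $g_J=0$. So $g\cdot w=0$, and $K$ is locally constant on $Z_{I,J}$.

(Step 1) \emph{Local setting.} Fix an optimal $\theta^*$ with pattern $(I^*,J^*)$. For each $I\subset I^*$ and $J\subset J^*$ with $I\cup J=[d]$, choose a bounded open neighborhood $Z^\circ_{I,J}$ of $\theta^*$ in $Z_{I,J}$ that is bi-Lipschitz to a ball, of dimension $s(I,J)$. Then $K=0$ on $Z^\circ_{I,J}$.

Independent components of $F_{I,J}$ serve as coordinates transverse to $Z^\circ_{I,J}$. Hence there is a ball $\mathcal U$ about $\theta^*$ such that
\begin{equation}\label{eq:error}
\text{each $\theta\in\mathcal U$ is within $c|F_{I,J}(\theta)|$ of a point of $Z^\circ_{I,J}$.}
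\end{equation}
Shrinking $\mathcal U$, choose $\delta>0$ such that on $\mathcal U$ we have $\theta_i>\delta$ for $i\notin I^*$ and $g_i>\delta$ for $i\notin J^*$.

Let $\eps$ be small, and let $\theta\in\mathcal U$ satisfy $\theta\ge0$ and $K(\theta)\le\eps$. If $t\ge-\theta_i$ and $|t|\le\sqrt\eps$, then $K(\theta+te_i)\ge0$. Taylor's formula gives $-g_it\le c_0\eps$ with a constant $c_0\ge1$. Put $\eta=c_0\sqrt\eps$. Taking $t=\sqrt\eps$ and then $t=-\min\{\theta_i,\sqrt\eps\}$, we obtain
\begin{equation}\label{eq:comp}
|g_i|>\eta\quad\Longrightarrow\quad g_i>0\ \text{ and }\ \theta_i\le\eta^2/g_i<\eta.
\end{equation}

(Step 2) \emph{Scales.} Put $\rho_k=2^k\eta$, and let $\ell$ be the largest integer with $\rho_\ell\le\delta$. Thus $2^{-\ell}\asymp\sqrt\eps$. For $0\le k\le\ell$ set
\[
I_k=\{i:\theta_i\le\rho_k\}\subset I^*,\qquad J_k=\{i:|g_i(\theta)|\le\rho_k\}\subset J^*.
\]
These sets increase with $k$, and $I_k\cup J_k=[d]$ by (\ref{eq:comp}). There are at most $(\ell+2)^{2d}$ possible sequences $(I_k,J_k)_k$. Fix one that occurs, and let $E$ be the set of all $\theta$ as in Step 1 that produce it. Write $s_k=s(I_k,J_k)$ and $z_k=z(J_k)$. Divide $\{0,\dots,\ell\}$ into at most $2d+1$ intervals on which $(I_k,J_k)$ is constant.

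Let $[a,b]$ be such an interval, with value $(I,J)$. By (\ref{eq:error}), each $\theta\in E$ is within $c\rho_a$ of a point $p\in Z^\circ_{I,J}$. Hence $p_i$ for $i\notin I$, and $g_i(p)$ for $i\notin J$, are at least $\rho_b-c'\rho_a$. If $b-a$ exceeds a fixed constant, these numbers are positive. A neighborhood of $p$ in $Z^\circ_{I,J}$ then lies in $S_{I,J}$, so $\dim S_{I,J}\ge s(I,J)$. Consequently
\begin{equation}\label{eq:most}
d-s_k+z_k\ge2\Lambda\quad\text{for all but a bounded number of $k$.}
\end{equation}

(Step 3) \emph{Volume.} Let $\nu_k$ be the least number of balls of radius $\rho_k$ that cover $E$. Since $\rho_{\ell+1}>\delta$, we have $\nu_{\ell+1}\le c$. For an interval $[a,b]$ as above, the part of $E$ in a ball of radius $\rho_{b+1}$ lies within $c\rho_a$ of a subset of $Z^\circ_{I,J}$ of diameter at most $c\rho_{b+1}$. Therefore $\nu_a\le c\,2^{(b+1-a)s_a}\nu_{b+1}$. Multiplying over the intervals gives
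\[
\nu_0\le c\,2^{\sum_ks_k}.
\]

Let $m_i$ be the number of $k$ with $i\notin J_k$, so that $\sum_im_i=\sum_kz_k$. If $m_i\ge1$, then $g_i>\rho_{m_i-1}$ on $E$, and (\ref{eq:comp}) gives $0\le\theta_i\le2^{1-m_i}\eta$. Thus the part of $E$ in a ball of radius $\eta$ has volume at most $(2\eta)^d2^{-\sum_kz_k}$. By (\ref{eq:most}),
\[
\vol E\le c\,2^{-\sum_k(d-s_k+z_k)}\le c'\,2^{-2\Lambda\ell}\asymp\eps^\Lambda.
\]
Finitely many balls $\mathcal U$ cover $\{\theta\in\Theta:K\le\eps\}$ for small $\eps$. Summing over these balls and over the sequences, we get $V(\eps)\le c\,\eps^\Lambda(\log1/\eps)^{2d}$. Hence $\lambda\ge\Lambda$, and Lemma \ref{lem:upper} gives equality.

(Step 4) \emph{The Hessian.} Let $\theta$ be optimal with pattern $(I,J)$, and let $\mathcal H=\nabla^2L(\theta)$. Near $\theta$ we have $S_{I,J}=Z_{I,J}$, whose tangent space is $\{w:w_I=0,\ (\mathcal Hw)_J=0\}$.

Suppose only that $w_I=0$ and that $\mathcal Hw$ vanishes off $I$. Then $w^T\mathcal Hw=0$. For $i\in I\cap J$ and any real $t$, the direction $e_i+tw$ is feasible and orthogonal to $g$. So $\mathcal H_{ii}+2t(\mathcal Hw)_i\ge0$ for all $t$, which forces $(\mathcal Hw)_i=0$. The tangent space is therefore the kernel of $\nabla_+^2L(\theta)$, and the local dimension of $S_{I,J}$ is $d-|I|-\rank\nabla^2_+L(\theta)$. This gives $2\Lambda=\min\kappa$.
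\end{proof}

If $H_0<\min\{M,N\}$, the products $AB$ form a null set, about which Lemma \ref{lem:clean} says nothing. The next lemma closes this gap. Let $\mathcal M_r$ be the manifold of $M\times N$ matrices of rank $r$, and write $K_C$ to show the dependence of $K$ on $C$. We use the semialgebraic function
\[
h(C)=\max_{P\in\mathcal P}\bigl(\langle C,P\rangle-\tfrac12\|P\|^2\bigr).
\]
The maximum is attained exactly at the nearest points $P$ to $C$, and each of them satisfies $h(C')\ge h(C)+\langle C'-C,P\rangle$ for all $C'$.

\begin{lem}\label{lem:transfer}
Let $H<r\le\min\{M,N\}$, and let $\mathcal G\subset\R^{M\times N}$ have full measure. For almost every $C\in\mathcal M_r$, there are $C'\in\mathcal G$ arbitrarily close to $C$ such that
\[
\tfrac12K_C(\theta)\le K_{C'}(\theta)\le\tfrac32K_C(\theta)\qquad\text{for all }\theta\ge0.
\]
\end{lem}

\begin{proof}
Select a nearest point $P(C)$ semialgebraically. There is an open subset $\Omega$ of full measure in $\mathcal M_r$ with the following properties: $P(\cdot)$ is analytic on $\Omega$; the ranks of $P$, $PC^T$, $C^TP$, $P^TCP^T$ and of the differential of $P|_\Omega$ are locally constant; and any $r$ rows, or any $r$ columns, of $C\in\Omega$ are independent. On $\Omega$ we have $dh=\langle P,dC\rangle$.

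Fix $C\in\Omega$, and put $P=P(C)=XY$ with $X,Y\ge0$. Let $\rho=\rank P<r$, and let
\[
\mathcal N=\col(P)^\perp\otimes\row(P)^\perp
\]
be the normal space of $\mathcal M_\rho$ at $P$.

(Step 1) \emph{We show that $T_C\mathcal M_r+\mathcal N=\R^{M\times N}$.} Write $C=AB$ with real factors of inner dimension $r$, and let $b_j$ be the columns of $B$. Near $A$, the function $\psi(A')=h(A'B)$ is analytic, and its gradient $\Gamma(A')=P(A'B)B^T$ has constant rank less than $r$.

Suppose that $u^TPC^T=0$, or equivalently $u^T\Gamma(A)=0$. Choose $v\ne0$ with $\Gamma(A)v=0$. Constancy of the rank gives $u^T(d\Gamma_A)v=0$ in every direction. Hence
\[
\psi(A+tuv^T)=\psi(A)+O(t^3).
\]
If $y_{kj}>0$, then $P+\tau x_ke_j^T\in\mathcal P$ for small $|\tau|$, and so $\langle C-P,x_ke_j^T\rangle=0$. Inserting this matrix in the definition of $h$ gives
\[
\psi(A+tuv^T)\ge\psi(A)+t\tau(u\cdot x_k)(v\cdot b_j)-\tfrac12\tau^2|x_k|^2.
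\]
Taking $\tau=\gamma t$ with small $\gamma$ of either sign, we find $(u\cdot x_k)(v\cdot b_j)=0$.

It follows that $v\cdot b_j=0$ whenever $(u^TP)_j\neq0$. Fewer than $r$ of the $b_j$ lie in the hyperplane $v^\perp$, and they are independent. But $\sum_j(u^TP)_jb_j=0$, so $u^TP=0$.

We have proved $\row(P)\cap\row(C)^\perp=0$, that is, $\row(C)+\row(P)^\perp=\R^N$. By transposition, $\col(C)+\col(P)^\perp=\R^M$. The claim follows because $T_C\mathcal M_r=\col(C)\otimes\R^N+\R^M\otimes\row(C)$.

(Step 2) \emph{We identify the fibre of $P(\cdot)$.} By the constant rank theorem, $P(\cdot)$ maps a neighborhood of $C$ in $\Omega$ onto a manifold $\Sigma\subset\mathcal P\cap\mathcal M_\rho$. The fibre $\mathcal F$ through $C$ has codimension $\dim\Sigma$ in $\mathcal M_r$. Every point of $\mathcal F$ has $P$ as a nearest point in $\Sigma$. Hence $\mathcal F$ lies in the affine space $\mathcal A=P+(T_P\Sigma)^\perp$.

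The space $\mathcal A$ is invariant under translation by $\mathcal N$. By Step 1 it is transverse to $\mathcal M_r$ at $C$. Thus $\mathcal A\cap\mathcal M_r$ is a manifold of the same dimension as $\mathcal F$, and
\begin{equation}\label{eq:fibre}
\mathcal F=\mathcal A\cap\mathcal M_r\quad\text{near }C.
\end{equation}

Write matrices in $2\times2$ blocks, using orthonormal bases whose first $\rho$ vectors span $\col(P)$ and $\row(P)$. Then $\mathcal N$ consists of the matrices supported on block $(2,2)$. The function $C'\mapsto\det C'_{11}$ is a polynomial on $\mathcal A/\mathcal N$ that does not vanish at $P$. By Step 1 and (\ref{eq:fibre}), the map $\mathcal F\to\mathcal A/\mathcal N$ is a submersion at $C$. So $C'_{11}$ is invertible for some $C'\in\mathcal F$ arbitrarily near $C$. Since $\rank C'_{11}=\rank(P^TC'P^T)$ is locally constant on $\mathcal F$, the block $C_{11}$ is invertible.

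(Step 3) \emph{We show that $P$ is a nearest point to $C+Z$ for all small $Z\in\mathcal N$.} Let $\mathcal C$ be the set of $Z\in\mathcal N$ for which it is. This is an intersection of half-spaces, hence convex. The Schur complement $D=C_{22}-C_{21}C_{11}^{-1}C_{12}$ has rank $r-\rho\ge1$. By (\ref{eq:fibre}), $\mathcal C$ contains every small $Z$ with $\rank(D+Z_{22})=\rank D$.

Suppose that $0$ is not interior to $\mathcal C$ in $\mathcal N$. A supporting hyperplane then gives a matrix $E\ne0$ such that $\langle E,\cdot\rangle$ has a local minimum at $D$ among matrices of the same rank. Write $D=uv^T+D'$ with $\rank D'=\rank D-1$, and vary $u$ and $v$. The bilinear form $u^TEv$ then has a local minimum. It is harmonic, so it is constant, and $E=0$. This is a contradiction.

(Step 4) The spaces $\mathcal N$ form a vector bundle over each component of $\Omega$. By Step 1, $(C,Z)\mapsto C+Z$ is a submersion near the zero section, so it pulls null sets back to null sets there. By Fubini's theorem, for almost every $C$ there are arbitrarily small $Z\in\mathcal N$ with $C+Z\in\mathcal G$. By Step 3, for such a $Z$ and all $|t|\le2$,
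\[
0\le K_{C+tZ}(\theta)=K_C(\theta)-t\langle Z,\Phi(\theta)-P\rangle\qquad(\theta\ge0).
\]
The choices $t=\pm2$ give $|\langle Z,\Phi-P\rangle|\le K_C/2$. The choice $t=1$ then proves the lemma.
\end{proof}

We now turn to the explicit bound. With $R=XY-C$, the gradient $g$ consists of the entries of $U=RY^T$ and $V=X^TR$.

\begin{lem}\label{lem:count}
If $C\ge0$ has non-negative rank $H_0>H$, then $\Lambda\le\bar\lambda$.
\end{lem}

\begin{proof}
Let $(X,Y)$ be optimal with pattern $(I,J)$. If some $x_ky_k^T$ were zero, it could be replaced by any $te_ie_j^T$ with $t\ge0$, so $R\ge0$. Then $0\le R\le XY$ and $\|R\|^2\le\langle R,XY\rangle=0$, contradicting $H<H_0$. Hence the rescalings of $(X,Y)$ form a set of dimension $H$, and $2\Lambda\le d-H+z(J)$. It remains to prove
\begin{equation}\label{eq:count}
z_U+z_V\le(H-1)(M+N-2),
\end{equation}
where $z_U$ and $z_V$ count the positive entries of $U$ and $V$.

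Join $k,l\in[H]$ when $x_k\cdot x_l>0$, and let $p$ be the number of components of this graph. Define $q$ in the same way from the $y_k$.

A row of $X$ with $t\ge1$ non-zero entries allows at most $(H-1)-(t-1)$ positive entries in that row of $U$. A zero row allows none, because $CY^T\ge0$. A row with $t\ge1$ non-zero entries lowers the number of components by at most $t-1$. Therefore
\[
z_U\le M(H-1)-(H-p),\qquad z_V\le N(H-1)-(H-q),
\]
the second inequality by symmetry. This proves (\ref{eq:count}) if $p=q=1$.

Otherwise we may assume $p\ge2$. Fix a column $j$ and a component of the first graph. If $y_{kj}>0$ for some $k$ in this component, then $V_{kj}=0$. If not, then $(X^TXY)_{kj}=0$ and $V_{kj}=-(X^TC)_{kj}\le0$ for all $k$ in it. Thus $z_V\le N(H-p)$, and
\[
z_U+z_V\le(M+N-1)(H-1)-(N-1)(p-1).
\]
Since $N>H$ and $p\ge2$, this implies (\ref{eq:count}).
\end{proof}

The next example starts from a factorization that is infinitesimally rigid in the sense of Krone and Kubjas \cite{KK}.

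\begin{lem}\label{lem:sharp}
If $H<H_0$, then $\lambda=\bar\lambda$ on a non-empty open set of true factorizations.
\end{lem}

\begin{proof}
(Step 1) \emph{Construction.} Put $a(i)=\min\{i,H\}$. Let row $i<M$ of $X_*$ be $e_{a(i)}^T$, and let column $j<N$ of $Y_*$ be $e_{a(j)}$. Let the last row of $X_*$ and the last column of $Y_*$ consist of ones. Then $\theta_*=(X_*,Y_*)$ has a set $I$ of $z=(H-1)(M+N-2)$ zero entries. Put $P=X_*Y_*$.

Let $m_k$ count the $i<M$ with $a(i)=k$, and let $n_k$ count the $j<N$ with $a(j)=k$. Define a matrix $R$ by the following formulas, where $i<M$ and $j<N$:
\[
R_{ij}=-\frac{1+\delta_{a(i)a(j)}}{m_{a(i)}n_{a(j)}},\quad R_{iN}=\frac2{m_{a(i)}},\quad R_{Mj}=\frac2{n_{a(j)}},\quad R_{MN}=-2.
\]
Then $(RY_*^T)_{ik}=(1-\delta_{a(i)k})/m_{a(i)}$ and $(RY_*^T)_{Mk}=0$, and similarly for $X_*^TR$. So $g_*=(RY_*^T,X_*^TR)$ is positive on $I$ and zero elsewhere. Also $R$ is negative wherever $P$ vanishes. Hence $C_t=P-tR$ is positive for small $t>0$.

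(Step 2) \emph{Rigidity.} Let a subscript $1$ denote the leading $H\times H$ block. If $XY=P$ with $X,Y\ge0$, then $X_1Y_1$ is the identity. A non-negative matrix with non-negative inverse is monomial. So after a permutation and a rescaling, $X_1$ and $Y_1$ are the identity. Reading off the first $H$ columns and rows of $P$ gives $(X,Y)=\theta_*$.

Let $\mathcal W$ be the closed cone of $w=(X',Y')$ with $w_I\ge0$ and $x'_{kk}=0$ for all $k$. If $w\in\mathcal W$ and $X'Y_*+X_*Y'=0$, then $X_1'+Y_1'=0$. Both blocks are non-negative off the diagonal, so both vanish. The first $H$ columns and rows now give $w=0$. Hence there is $\delta>0$ such that $\|\Phi(\theta_*+w)-P\|\ge c|w|$ for $w\in\mathcal W$ with $|w|\le\delta$. For these $w$ and the true matrix $C_t$,
\begin{equation}\label{eq:growth}
L(\theta_*+w)-L(\theta_*)=\tfrac12\|\Phi(\theta_*+w)-P\|^2+t\,g_*\cdot w+t\langle R,X'Y'\rangle\ge c'|w|^2
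\end{equation}
when $t$ is small.

(Step 3) \emph{Nearby true matrices.} As $C\to P$, all nearest points to $C$ tend to $P$, and their factors are bounded after rescaling. By the uniqueness in Step 2, there is an open neighborhood of $P$ in which every optimal point is, up to permutation and rescaling, $\theta_*+w$ with $w\in\mathcal W$ and $|w|\le\delta$. Fix a small $t>0$ with $C_t$ in this neighborhood. By (\ref{eq:growth}), these $w$ tend to $0$ as $C\to C_t$.

Let $C$ be close to $C_t$. At each such optimal point $\hat\theta$, the gradient is positive on $I$, so $\hat\theta_I=0$, and the other entries are positive. Call a coordinate free if it is neither in $I$ nor one of the $x_{kk}$. By (\ref{eq:growth}) and continuity, the Hessian in the $d-z-H$ free coordinates is positive definite. On the slice $x_{11}=\dots=x_{HH}=1$ near $\hat\theta$, Taylor's formula gives
\[
K(\theta)\ge c\Bigl(\sum_{i\in I}\theta_i+\sum_{i\text{ free}}(\theta_i-\hat\theta_i)^2\Bigr)\qquad(\theta\ge0).
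\]
Locally the orthant is the product of this slice with the rescalings. By compactness of $\Theta$ and (\ref{eq:vol}), $\lambda\ge z+(d-z-H)/2=\bar\lambda$.

(Step 4) \emph{True factorizations.} We have $C_t=E\tilde C$, where $\tilde C$ is a positive $(H+1)\times N$ matrix and each row of $E$ is a standard basis vector. Let $D$ be a positive matrix close to the identity. Then $(ED,D^{-1}\tilde C)$ is a positive factorization of $C_t$. Append $H_0-H-1$ small positive components, and perturb both factors to full rank. All pairs near the resulting one are true factorizations to which Step 3 applies. Lemmas \ref{lem:upper} and \ref{lem:count} give the reverse inequality.
\end{proof}

\begin{lem}\label{lem:real}
If $H\ge H_0$ and $C$ has a true factorization $(A,B)$, then $\Lambda\le\bar\lambda$.
\end{lem}

\begin{proof}
Here $g=0$ at all optimal points, so $2\Lambda$ is the codimension of $\{\theta\ge0:XY=C\}$. Put $r=\rank C$ and $a_0=\rank A$, so that $r\le a_0\le H_0$. Let $0\le j\le\min\{H-H_0,M-a_0\}$.

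Split the first column of $A$ into $H-H_0+1$ equal parts, and repeat the first row of $B$ accordingly. Add to $j$ of the parts small vectors that are independent modulo $\col(A)$, and subtract their sum from another part. This gives a positive factorization $C=X_0Y_0$ with $\rank X_0=a:=a_0+j$.

The matrices $X$ of rank $a$ with $\col(X)\supset\col(C)$ form a manifold of dimension $(a-r)(M-a)+aH$. For each of them, the solutions $Y$ of $XY=C$ form an affine space of dimension $(H-a)N$, which varies continuously with $X$. All such pairs near $(X_0,Y_0)$ are positive. Subtracting the two dimensions from $d$ gives
\[
2\Lambda\le MN-(M-a_0-j)(N-H+j+a_0-r).
\]
If the maximum in $\bar\lambda$ is positive, take a maximizing $j$; each factor above is then at least the corresponding factor in $\bar\lambda$. If the maximum is zero, take $j=\min\{H-H_0,M-a_0\}$, for which the product above is non-negative.
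\end{proof}

\section{Proof of Main Theorem}

Let $\mathcal G$ be the set of clean matrices near which $h$ is analytic. It has full measure by Lemma \ref{lem:clean}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part 1 follows from Lemmas \ref{lem:upper}, \ref{lem:count} and \ref{lem:real}.

(Case 1) $H<H_0$. The map $(A,B)\mapsto AB$ is a submersion from the pairs of full rank to $\mathcal M_{H_0}$. So for almost every true factorization, Lemma \ref{lem:transfer} gives $C'\in\mathcal G$ with $\|C'\|<T^2$ and $K_C/2\le K_{C'}\le3K_C/2$ on the orthant.

These two functions have the same RLCT and the same optimal points. At an optimal point, $g_i=\lim_{t\downarrow0}K(\theta+te_i)/t$, so the patterns agree. For $w_I=0$ we have $w^T\nabla^2L\,w=\lim_{t\to0}2K(\theta+tw)/t^2$, so the two positive semidefinite matrices $\nabla_+^2L$ have the same kernel. Thus $\Lambda$ and $\kappa$ also agree. Lemma \ref{lem:exact} for $C'$ now proves Part 2. Part 3 is Lemma \ref{lem:sharp}.

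(Case 2) $H\ge H_0$. Let $A$ and $B$ have full rank, so that $\rank C=H_0$. Aoyagi and Watanabe \cite{AW} computed the smallest local RLCT $\mu$ of $\|XY-C\|^2$ over all real $X,Y$. With $u=M+N-H-H_0$, their result is
\[
2\mu=\begin{cases}
MN-(M-H_0)(N-H)&(M+H<N+H_0),\\
MN-(M-H)(N-H_0)&(N+H<M+H_0),\\
MN-\lfloor (u_+)^2/4\rfloor&(\text{otherwise}).
\end{cases}
\]
The integers $M-H_0-j$ and $N-H+j$ have sum $u$, and maximizing over $j$ shows that $\mu=\bar\lambda$. Restricting the domain cannot lower the RLCT. Hence $\bar\lambda\le\lambda\le\Lambda\le\bar\lambda$, which proves Parts 2 and 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
We check the hypotheses of (\ref{eq:G}). Let $P$ be a nearest point to $C=AB$. We claim that
\begin{equation}\label{eq:quad}
\|\Phi(\theta)-P\|^2\le cK(\theta)\qquad(\theta\in\Theta).
\end{equation}
This is trivial for $H\ge H_0$. For $H<H_0$, it suffices to prove it for the matrix $C'\in\mathcal G$ of Case 1, which has the same nearest points. There $P=\nabla h(C')$, and for small $\Delta$,
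\[
h(C')-K_{C'}(\theta)+\langle\Phi(\theta),\Delta\rangle\le h(C'+\Delta)\le h(C')+\langle P,\Delta\rangle+c\|\Delta\|^2.
\]
Taking $\Delta=t(\Phi(\theta)-P)$ with a small fixed $t>0$ gives (\ref{eq:quad}).

By (\ref{eq:quad}), the optimal density is unique. The log density ratio is $f=K(\theta)-\langle W-C,\Phi(\theta)-P\rangle$, a polynomial in $\theta$ with coefficients in $L^8(q)$. It satisfies $\mathbb E_q[f^2]=K^2+\|\Phi-P\|^2\le cK$ on $\Theta$. Now apply (\ref{eq:G}) and Theorem \ref{thm:main}.
\end{proof}

\section{Discussion}

\subsection{Relationship with Earlier Bounds}

For $H\ge H_0$, the choices $j=0$ and $j=H-H_0$ give
\[
2\bar\lambda\le(H-H_0)(\min\{M,N\}-H_0)+H_0(M+N-H_0).
\]
The right side is smaller than that of (\ref{eq:HME}) by $H_0(H-H_0)$. In this range $\bar\lambda$ is the RLCT of reduced rank regression. A similar reduction to \cite{AW} was made for latent Dirichlet allocation in \cite{HayashiLDA}. The equality of the RLCT with half a codimension is known for unconstrained linear networks \cite{LR}.

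For $H<H_0$, the term $z(J)$ appears. A coordinate with positive partial derivative has posterior width $1/n$ rather than $1/\sqrt n$, as in \cite{BG}, and so it contributes $1$ rather than $1/2$. Part 2 of the Main Theorem says that, for almost every true factorization, no further degeneracy affects $\lambda$.

\subsection{Comparison with Regular Models}

A regular model has $\lambda=d/2$, and (\ref{eq:HW}) shows that NMF has a smaller coefficient when $H\ge H_0$. This advantage can be lost when $2\le H<H_0$. In that range $M+N-2\ge2H$, so
\[
2\bar\lambda-d=(H-1)(M+N-2)-H>0.
\]
Hence $\lambda>d/2$ on an open set of true factorizations. The ratio $\bar\lambda/(d/2)$ tends to $2-1/H$ as $M+N\to\infty$. Table \ref{tab} gives an example.

\begin{table}[h]
\centering
\caption{The largest RLCT over true factorizations for $M=N=H_0=5$}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}\hline
$H$ & 1 & 2 & 3 & 4 & 5\\ \hline
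$\bar\lambda$ & 9/2 & 13 & 43/2 & 30 & 25/2\\ \hline
$d/2$ & 5 & 10 & 15 & 20 & 25\\ \hline
$(\dim\mathcal M_H)/2$ & 9/2 & 8 & 21/2 & 12 & 25/2\\ \hline
\end{tabular}
\end{table}

\subsection{Robustness on Distribution}

For Poisson or exponential observations with positive mean $C$, the loss is, up to a constant,
\[
\sum_{i,j}(\Phi_{ij}-C_{ij}\log\Phi_{ij})\qquad\text{or}\qquad\sum_{i,j}(\log\Phi_{ij}+C_{ij}/\Phi_{ij}).
\]
When $H<H_0$ its minimizers generally differ from those of the squared error, so the comparison argument of \cite{HW} is not available. The exact formula still holds. We define $K,\Lambda,\kappa$ from the new loss, and $\lambda$ as the exponent in (\ref{eq:vol}).

\begin{prop}
For either loss, $(\ref{eq:exact})$ holds for almost every positive $C\in\R^{M\times N}$, every $H$ and all sufficiently large $T$.
\end{prop}

\begin{proof}
As functions of $\Phi$, both losses have compact sublevel sets among positive matrices. So optimal points exist, $L$ is analytic near them, and they can be rescaled into $[0,T)^d$ for large $T$. The proofs of Lemmas \ref{lem:upper} and \ref{lem:exact} use no other property of the loss.

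In Lemma \ref{lem:clean} we now have $g=Q_R\theta$ with $R_{ij}=(\Phi_{ij}-C_{ij})/\Phi_{ij}^\beta$, where $\beta=1$ or $2$. Replace $\pi$ by $\pi_{ij}=\Phi_{ij}-\Phi_{ij}^\beta R_{ij}$ on the open set $\Phi>0$. Its differential still factors through $\mathcal L$, so the induced map on $\mathcal L$ is injective at a regular point. If $w\in\ker dF_{I,J}$, then $(dR\,w,d\Phi\,w)$ lies in the kernel of this map and hence vanishes. The rest of the proof is unchanged.
\end{proof}

\subsection{Future Study}

Three questions remain. On the exceptional null set of true factorizations we have proved only the upper bounds. We have not determined the order of the largest pole. Finally, evaluating (\ref{eq:exact}) requires the global minimizers of the loss, and it would be useful to estimate this value from data.

\section{Conclusion}

We determined the RLCT of NMF and the $1/n$ term of its Bayesian generalization error for almost every true factorization, with no condition on the inner dimension of the model. We also obtained the best upper bound that depends only on $M$, $N$, $H$ and $H_0$.

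\end{document}
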